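\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
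\newcommand{\cS}{\mathcal{S}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A Short Proof of the Escape Theorem for Gradient Flow\\ on Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Haupt showed that a homogeneous neural network trained by gradient flow from small initialization leaves the origin along a limiting path, which depends only on the KKT point of the neural correlation function that attracts the initial direction. This paper gives a short, self-contained proof of their theorem, for all orders of homogeneity $L\geq 2$ at once. Trajectories are compared when they have equal components along the KKT point, rather than at equal times. In this parametrization their directions contract, and the elapsed time is a scalar integral. The argument doubles the exponent in the error bound and reduces the time shift to a single term. It also recovers the theorem of Kumar and Haupt on the preservation of sparsity in feed-forward networks.
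\end{abstract}

\section{Introduction}
The scale of initialization has a strong effect on what a neural network learns. With large initial weights the network behaves like its linearization, while with small initial weights training is far from linear \citep{chizat}. For homogeneous networks, a small initialization places the weights next to a critical point of the loss, the origin. The weights stay there for a long time, and meanwhile turn towards a Karush-Kuhn-Tucker (KKT) point of the \emph{Neural Correlation Function} (NCF), which is the leading term of the negative loss \citep{kh_two,kh_early}.

\citet{kh} determined what happens next. Suppose the initial direction $\w_0$ is attracted to a second-order positive KKT point $\w_*$. Then, after a shift in time, the trajectory starting at $\delta\w_0$ is within a power of $\delta$ of a limiting path $\p(t)$ that depends only on $\w_*$. We call this the \emph{escape theorem}. It identifies the first saddle point that training approaches after the origin, and it motivates the study of later saddle points in \citet{kh_pursuit}.

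The original proof treats two-homogeneous and deeper networks separately. Each case takes three lemmata, and these draw on an appendix of eleven more. Much of the length has one cause. Trajectories are compared at equal times, and the flow expands along $\w_*$, so errors grow. Their growth must be weighed against that of the solution, and repeated exit-time arguments are needed to keep the trajectories aligned with $\w_*$. For deep networks, this has to be done near the blow-up time of the flow of the NCF.

\medskip\noindent\textbf{Our contributions.} Expansion along $\w_*$ only means that one trajectory runs ahead of another. We remove it by taking the \emph{height} $r=\w_*^\top\w$ as the independent variable. This gives the following.
\begin{itemize}
\item \textbf{One Short Proof for All Orders of Homogeneity:} Theorem~\ref{thm:main} follows from two lemmata. The first says that directions contract as the height grows, and the second computes the time needed to reach a given height. Beyond calculus, we use only existence, uniqueness and continuation of solutions of differential equations, and Gr\"onwall's inequality.
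\item \textbf{A Sharper Conclusion:} Theorem~\ref{thm:main} contains both cases of the escape theorem (Corollary~\ref{cor:kh}), with twice the exponent. If the time shift may be corrected by $o(1)$, it gives every exponent below a threshold that cannot be exceeded in general (Example~\ref{ex:sharp}). The sparsity theorem of \citet{kh} follows as well (Theorem~\ref{thm:sparse}).
\end{itemize}
Like the original theorem, ours requires locally Lipschitz gradients, so it does not cover ReLU networks.

\subsection{Related Works}
The closest work is \citet{kh}, and we know of no other proof of the escape theorem in their generality. Their method builds on \citet{li}, who constructed the limiting path for a $C^2$ vector field whose Jacobian at the origin has a simple positive top eigenvalue. That result does not apply here: the Jacobian vanishes if $L>2$, and need not exist if $L=2$. From these two papers we keep the construction of $\p$ by a Cauchy argument, and the use of an intermediate scale at which two errors balance. The rescaling that we use for the initial phase is that of \citet{kh_two,kh_early}.

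For deep linear networks, \citet{jacot} stop the flow at a small fixed radius, pass to the limit, and identify the limit through a correspondence of Hartman-Grobman type between the escape paths of the loss and those of its leading term. We also stop at a fixed level, but contraction makes such a correspondence unnecessary. The separation of a homogeneous flow into a norm and a direction, with a change of time, appears in that work and in \citet{bantzis}.

Finally, our coordinates are the classical directional blow-up of a degenerate equilibrium; see the survey of \citet{alvarez}. \citet{achour} use a blow-up of gradient flows for a different question, the avoidance of non-strict saddle points. What we add is the observation that, in these coordinates, one contraction inequality controls both the escape path and the escape time.

\subsection{Organization}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the main theorem, deduces the original statements, and proves the theorem from the two lemmata. Section~\ref{sec:ff} treats feed-forward networks, and Section~\ref{sec:conc} concludes. The remaining proofs are given in full in the Appendix.

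\section{Preliminaries and Problem Setup}\label{sec:setup}
We follow the notation of \citet{kh}, and write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Constants implied by $O(\cdot)$ never depend on the scales $\delta,\epsilon$ or on the height $r$.

\medskip\noindent\textbf{Training setup.} A network with weights $\w\in\R^k$ maps an input $\x$ to $\cH(\x;\w)\in\R$. Given data $\{\x_i,y_i\}_{i=1}^n$, let $\cH(\X;\w)\in\R^n$ be the vector of outputs and $\cJ(\X;\w)$ its Jacobian in $\w$. The training loss is $\cL(\w)=\sum_i\ell(\cH(\x_i;\w),y_i)$, and $\bpsi(t,\w(0))$ is the solution of
\begin{equation}\label{eq:gf}
\dot\w=-\nabla\cL(\w)=-\cJ(\X;\w)^\top\ell'(\cH(\X;\w),\y).
\end{equation}
Derivatives of $\ell$ are taken in the first argument and applied entrywise.

\begin{assumption}\label{ass:net}
There is an $L\geq2$ with $\cH(\x;a\w)=a^L\cH(\x;\w)$ for all $a\geq0$. For each $\x$, the map $\w\mapsto\cH(\x;\w)$ has a locally Lipschitz gradient.
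\end{assumption}
\begin{assumption}\label{ass:loss}
There is a $K>0$ with $|\ell''|\leq K$.
\end{assumption}
These assumptions are in force throughout. \citet{kh} also assume that $\cH$ is definable and $\ell$ is convex, which our proof does not use. As in their statements, solutions of \eqref{eq:gf} are understood to exist for all $t\geq0$; see Remark~\ref{rem:global}. We make no such assumption for negative times.

\medskip\noindent\textbf{The NCF and its KKT points.} The NCF is the $L$-homogeneous function
\[
\cN(\w)=-\ell'(\mathbf 0,\y)^\top\cH(\X;\w),
\]
and KKT points always refer to the maximization of $\cN$ on the unit sphere. For $\Delta>0$, a unit vector $\w_*$ is a \emph{$\Delta$-second-order positive KKT point} if $\cN(\w_*)>0$, the function $\cN$ is $C^2$ near $\w_*$, and there is a $\lambda$ such that
\begin{equation}\label{eq:kkt}
\nabla\cN(\w_*)=\lambda\w_*,\qquad \bb^\top\nabla^2\cN(\w_*)\bb\leq\lambda-\Delta\quad\text{for all unit vectors }\bb\perp\w_*.
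\end{equation}
Euler's identity $\w^\top\nabla\cN(\w)=L\cN(\w)$ gives $\lambda=L\cN(\w_*)>0$.

\medskip\noindent\textbf{Stable set.} Let $\bphi(t,\w(0))$ be the solution of the \emph{NCF flow} $\dot\w=\nabla\cN(\w)$. The stable set $\cS(\w_*)$ consists of the unit vectors $\w_0$ such that $\bphi(t,\w_0)/\|\bphi(t,\w_0)\|\to\w_*$ as $t$ increases to the end of the interval of existence.

\medskip\noindent\textbf{Time along the ray.} On the ray $\{r\w_*:r>0\}$, the NCF flow is $\dot r=\lambda r^{L-1}$. It moves from $a\w_*$ to $b\w_*$ in time $\tau(a)-\tau(b)$, where
\[
\tau(r)\coloneqq\frac{\ln(1/r)}{\lambda}\quad\text{if }L=2,\qquad\quad
\tau(r)\coloneqq\frac{r^{2-L}}{(L-2)\lambda}\quad\text{if }L>2.
\]
In both cases,
\begin{equation}\label{eq:tau}
\tau'(r)=-r^{1-L}/\lambda,\qquad \delta^{2-L}\big(\tau(a)-\tau(b)\big)=\tau(a\delta)-\tau(b\delta).
\end{equation}

\section{Gradient Flow Dynamics After the Escape}\label{sec:main}
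This section describes the trajectory once it has left the origin, and then proves the description.

\subsection{Homogeneous Neural Networks of Any Order}
\begin{theorem}\label{thm:main}
Let $\w_*$ be a $\Delta$-second-order positive KKT point, and let $\w_0\in\cS(\w_*)$. The limit
\[
\p(t)\coloneqq\lim_{\delta\to0}\bpsi(t+\tau(\delta),\delta\w_*)
\]
exists for all $t\in\R$, and satisfies $\p(t)=\bpsi(t,\p(0))$ and $\cL(\p(0))<\cL(\mathbf 0)$.

Fix $\nu\in(0,\Delta/\lambda)$ and put $\beta=2\nu/(L+\nu)$. There is a constant $c>0$ such that, for every fixed $\widetilde T\geq0$ and as $\delta\to0$,
\begin{equation}\label{eq:main}
\max_{|t|\leq\widetilde T}\|\bpsi(t+\tau(c\delta),\delta\w_0)-\p(t)\|=O(\delta^\beta).
\end{equation}
There are also times $T_\delta=\tau(c\delta)+O(\delta^\beta)$ such that, for every fixed $\widetilde T\geq 0$,
\begin{equation}\label{eq:sharp}
\max_{|t|\leq\widetilde T}\|\bpsi(t+T_\delta,\delta\w_0)-\p(t)\|=O(\delta^\nu).
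\end{equation}
\end{theorem}

Thus, after the escape, starting from $\delta\w_0$ is asymptotically the same as starting from $c\delta\w_*$. The initial direction leaves no trace other than the number $c$. We next check that this contains the theorems of \citet[Sections 3.1 and 3.2]{kh}. Their path $\p$ is the one above, and their assertions about it are the first part of Theorem~\ref{thm:main}, with $\eta=\cL(\mathbf 0)-\cL(\p(0))$ as the decrease in the loss. Their error bounds have the exponent
\[
\alpha\coloneqq\frac{\Delta}{\Delta+2L^2\cN(\w_*)}=\frac{\Delta}{\Delta+2L\lambda},
\]
and read as follows.

\begin{corollary}[\citealp{kh}]\label{cor:kh}
In the setting of Theorem~\ref{thm:main}, for every fixed $\widetilde T\geq0$,
\[
\max_{|t|\leq\widetilde T}\|\bpsi(t+\widehat T_\delta,\delta\w_0)-\p(t)\|=O(\delta^\alpha),
\]
where
\[
\widehat T_\delta=
\begin{cases}
T_1+\dfrac{\ln(1/b_\delta)}{\lambda}+\dfrac{\ln(1/\widetilde\delta)}{\lambda},&L=2,\\[3mm]
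\dfrac{T_1}{\delta^{L-2}}+\left(\dfrac{1/b_\delta^{L-2}}{(L-2)\lambda}-T\right)\widetilde\delta^{-(L-2)\alpha}+\dfrac{T}{\widetilde\delta^{L-2}},&L>2.
\end{cases}
\]
Here $|\widetilde\delta-A_2\delta|<A_1\delta^{L+1}$, and $T_1,A_1,A_2$ are positive constants. If $L=2$, then $b_\delta$ lies in a fixed compact subinterval of $(0,\infty)$. If $L>2$, then $T\geq\frac1{(L-2)\lambda}$ and $b_\delta^{L-2}\in\big[\frac1{T(L-2)\lambda},1\big]$.
\end{corollary}
\begin{proof}
Take $\nu=\Delta/(2\lambda)$, so that $\beta=2\alpha$. Choose
\begin{equation}\label{eq:choices}
\widetilde\delta=2c\delta,\qquad A_1=1,\qquad A_2=2c,\qquad b_\delta=1,\qquad T_1=\tau(c)-\tau(2c)>0,
\end{equation}
and $T=\frac1{(L-2)\lambda}$ if $L>2$. In both cases $\widehat T_\delta=\tau(c\delta)$, so \eqref{eq:main} gives the bound $O(\delta^{2\alpha})$.
\end{proof}

By \eqref{eq:main}, an open set that contains $\p(t)$ also contains $\bpsi(t+\tau(c\delta),\delta\w_0)$ for all small $\delta$. In particular, if $\p$ converges to a saddle point, then gradient flow visits every neighborhood of that point once $\delta$ is small enough. The same holds for a saddle point at infinity, with neighborhoods given by large norm, nearby direction and small gradient. These are the corollaries on the first saddle point in \citet{kh}.

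An example from their paper shows that \eqref{eq:sharp} can fail for every $\nu>\Delta/\lambda$.

\begin{example}\label{ex:sharp}
Let $\cL(\w)=(w_1^2-4)^2+(w_2^2-1)^2$, so that $L=2$ and $\cN(\w)=8w_1^2+2w_2^2$. Take $\w_*=(1,0)$ and $\w_0=(1,1)/\sqrt2$. Then $\lambda=16$, $\Delta=12$, and $\p$ lies on the first axis. The second coordinate of $\bpsi(t,\delta\w_0)$ is $\delta/\sqrt{\delta^2+(2-\delta^2)e^{-8t}}$. At times $\tau(\delta)+O(1)$, this is of exact order $\delta^{3/4}=\delta^{\Delta/\lambda}$. For comparison, $\alpha=3/19$.
\end{example}

\begin{remark}\label{rem:global}
Existence for all $t\geq0$ is automatic if $\cL$ is bounded below, as for the square and logistic losses, because $\|\w(t)-\w(0)\|^2\leq t\,(\cL(\w(0))-\inf\cL)$. It is also automatic if $L=2$ and $\ell$ is convex, because then $\frac{d}{dt}\|\w\|^2\leq4\cN(\w)=O(\|\w\|^2)$. For $L>2$, some such convention is needed for the escape theorem to make sense: with $\ell(p,q)=-pq$, the solution from $\delta\w_*$ blows up at time $\tau(\delta)$. Our proof uses the convention only to continue the single trajectory $\p$.
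\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
We first change variables, then state the two lemmata, and then combine them. The lemmata are proved in Appendix~\ref{app:main}. For $r\geq0$ and $\uu\in\R^k$, let
\[
G(r,\uu)\coloneqq-\cJ(\X;\uu)^\top\ell'\big(r^L\cH(\X;\uu),\y\big).
\]
Since $\cJ$ is $(L-1)$-homogeneous, $-\nabla\cL(r\uu)=r^{L-1}G(r,\uu)$. Also, $G(0,\cdot)=\nabla\cN$.

When $\w_*^\top\w>0$, write $\w=r\uu$ with \emph{height} $r=\w_*^\top\w$ and \emph{direction} $\uu=\w/r$. Directions lie in the hyperplane $\w_*^\top\uu=1$. Wherever $\w_*^\top G(r,\uu)>0$, define
\[
h(r,\uu)\coloneqq\frac1{\w_*^\top G(r,\uu)},\qquad V(r,\uu)\coloneqq h(r,\uu)G(r,\uu)-\uu,
\]
and note that $V(r,\uu)\perp\w_*$ on the hyperplane. In this region $\dot r=r^{L-1}/h>0$, so $r$ can serve as the independent variable. Since $\uu+r\,d\uu/dr=d\w/dr=hG$, gradient flow is equivalent to
\begin{equation}\label{eq:chart}
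r\,\frac{d\uu}{dr}=V(r,\uu),\qquad \frac{dt}{dr}=r^{1-L}h(r,\uu).
\end{equation}
The NCF flow is equivalent to the same system with $V(0,\uu)$ and $h(0,\uu)$ on the right. We study both systems on a small ball in the hyperplane,
\[
\cB\coloneqq\{\uu:\ \w_*^\top\uu=1,\ \|\uu-\w_*\|\leq\gamma\}.
\]
The first lemma shows that directions in $\cB$ stay in $\cB$ and approach each other.

\begin{lemma}\label{lem:contract}
There are $\gamma,R,C>0$ such that, for all $r\in[0,R]$ and $\uu,\vv\in\cB$, we have $\w_*^\top G(r,\uu)>0$ and
\begin{gather}
(\uu-\vv)^\top\big(V(r,\uu)-V(r,\vv)\big)\leq-\nu\|\uu-\vv\|^2,\label{eq:mono}\\
\|V(r,\uu)-V(0,\uu)\|+|h(r,\uu)-h(0,\uu)|\leq Cr^L,\qquad |h(r,\uu)-h(r,\vv)|\leq C\|\uu-\vv\|.\label{eq:pert}
\end{gather}
A gradient flow trajectory that meets $s\cB$, where $0<s<R$, goes on to climb through all heights $r\in[s,R]$ with direction in $\cB$. The directions of two such trajectories satisfy
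\begin{equation}\label{eq:contract}
\|\uu(r)-\widetilde\uu(r)\|\leq2\gamma\,(s/r)^\nu.
\end{equation}
The same holds for the NCF flow, for every $s>0$ and all $r\in[s,\infty)$.
\end{lemma}

The second lemma shows that the trajectory from $\delta\w_0$ enters this region at a height of order $\delta$. From then on it keeps nearly the same schedule as the NCF flow from $c\delta\w_*$.

\begin{lemma}\label{lem:time}
For each $\w_0\in\cS(\w_*)$ there are $A\geq1$ and $c>0$ such that, for all small $\delta$, the trajectory $\bpsi(\cdot,\delta\w_0)$ meets $A\delta\cB$, and its continuation $\bpsi(t_\delta(r),\delta\w_0)=r\uu_\delta(r)$ satisfies
\begin{align}
t_\delta(r)&=\tau(c\delta)-\tau(r)+O\big(r^2+\delta^\nu r^{2-L-\nu}\big),\label{eq:time}\\
\uu_\delta(r)&=\w_*+O\big(r^L+\delta^\nu r^{-\nu}\big),\label{eq:dir}
\end{align}
for all $r\in[A\delta,R]$. If $\w_0=\w_*$, one can take $A=c=1$ and $t_\delta(\delta)=0$.
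\end{lemma}

We also use Lipschitz dependence of solutions on their data over a bounded time interval. It is stated and proved as Lemma~\ref{lem:gronwall}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\epsilon\leq\delta$. Let $(\uu_\delta,t_\delta)$ and $(\uu^*_\epsilon,t^*_\epsilon)$ be given by Lemma~\ref{lem:time} for the initializations $\delta\w_0$ and $\epsilon\w_*$. Both are defined on $[A\delta,R]$, and there \eqref{eq:contract} gives
\begin{equation}\label{eq:dirgap}
\|\uu_\delta(r)-\uu^*_\epsilon(r)\|=O(\delta^\nu r^{-\nu}).
\end{equation}
Consider the gap between the shifted times,
\[
g(r)\coloneqq\big(t_\delta(r)-\tau(c\delta)\big)-\big(t^*_\epsilon(r)-\tau(\epsilon)\big).
\]
By \eqref{eq:time}, $g(r)=O(r^2+\delta^\nu r^{2-L-\nu})$. By \eqref{eq:chart}, \eqref{eq:pert} and \eqref{eq:dirgap}, $g'(r)=O(\delta^\nu r^{1-L-\nu})$. Use the first bound at $\rho=\delta^{\nu/(L+\nu)}$, which lies in $[A\delta,R]$ for small $\delta$, and integrate the second from $\rho$ to $R$. Since $L+\nu>2$,
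\begin{equation}\label{eq:timegap}
g(R)=O\big(\rho^2+\delta^\nu\rho^{2-L-\nu}\big)=O(\delta^\beta).
\end{equation}

In the case $\w_0=\w_*$, the bounds \eqref{eq:dirgap} and \eqref{eq:timegap} say that $R\uu^*_\epsilon(R)$ and $t^*_\epsilon(R)-\tau(\epsilon)$ are Cauchy as $\epsilon\to0$. Call their limits $\q\in R\cB$ and $\bar t\in\R$. For general $\w_0$, letting $\epsilon\to0$ in the same bounds gives
\begin{equation}\label{eq:exit}
R\uu_\delta(R)=\q+O(\delta^\nu),\qquad T_\delta\coloneqq t_\delta(R)-\bar t=\tau(c\delta)+O(\delta^\beta).
\end{equation}

The solution through $\q$ exists for all negative times. Indeed, the trajectory from $\epsilon\w_*$ lies in the compact set $\{r\uu:0\leq r\leq R,\ \uu\in\cB\}$ until it arrives at $R\uu^*_\epsilon(R)$, and this takes time $t^*_\epsilon(R)\to\infty$. By Lemma~\ref{lem:gronwall}, the backward solution from $\q$ lies in the same set for as long as it exists, so it cannot blow up.

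We may therefore define $\p(t)\coloneqq\bpsi(t-\bar t,\q)$ for all $t\in\R$, and then $\p(t)=\bpsi(t,\p(0))$. By \eqref{eq:exit} and Lemma~\ref{lem:gronwall},
\[
\bpsi(t+T_\delta,\delta\w_0)=\bpsi\big(t-\bar t,R\uu_\delta(R)\big)=\p(t)+O(\delta^\nu),
\]
uniformly for $t$ in any bounded interval. This is \eqref{eq:sharp}. Now replace $t$ by $t+\tau(c\delta)-T_\delta=t+O(\delta^\beta)$. Since $\p$ is locally Lipschitz and $\beta\leq\nu$, we obtain \eqref{eq:main}. For $\w_0=\w_*$ and $c=1$, \eqref{eq:main} shows that $\p$ is the limit in the statement.

Finally, the loss does not increase along the flow, so $\cL(\p(t))\leq\lim_{\delta\to0}\cL(\delta\w_*)=\cL(\mathbf 0)$ for all $t$. The point $\q$ is not critical, because $\w_*^\top G>0$ on $[0,R]\times\cB$. By uniqueness, $\p$ meets no critical point, so $\cL(\p(t))$ is strictly decreasing. Hence $\cL(\p(0))<\cL(\p(-1))\leq\cL(\mathbf 0)$.
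\end{proof}

\section{Consequences for Feed-Forward Neural Networks}\label{sec:ff}
We now consider networks with $m\geq2$ layers,
\[
\cH(\x;\w)=\W_m\sigma(\W_{m-1}\cdots\sigma(\W_1\x)\cdots),\qquad \sigma(x)=\max(x,ax)^p,
\]
where either $p\geq2$ is an integer and $a\in\R$, or $p=a=1$. They satisfy Assumption~\ref{ass:net}, and $L$ continues to denote the order of homogeneity. The incoming weights of neuron $j$ in hidden layer $l$ form row $j$ of $\W_l$, and its outgoing weights form column $j$ of $\W_{l+1}$. Let $Z$ be the set of coordinates in those of these rows and columns that vanish at $\w_*$. A subscript $Z$ denotes restriction to these coordinates.

\begin{theorem}\label{thm:sparse}
For such a network, in the setting of Theorem~\ref{thm:main}, let $T^-_\delta=\tau(c\delta)-\tau((2c\delta)^\alpha)$. Then
\[
\|\bpsi(T^-_\delta,\delta\w_0)\|=O(\delta^\alpha),\qquad
\frac{\|\bpsi_Z(T^-_\delta,\delta\w_0)\|}{\|\bpsi(T^-_\delta,\delta\w_0)\|}=O(\delta^{L\alpha}),
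\]
and, for every fixed $\widetilde T\geq0$,
\[
\max_{|t|\leq\widetilde T}\|\bpsi_Z(t+\tau(c\delta),\delta\w_0)\|=O(\delta^{2\alpha}).
\]
\end{theorem}

The weights in $Z$ thus become relatively small before the escape, and they remain small after it. With the choices made in the proof of Corollary~\ref{cor:kh}, we have $\tau(c\delta)=\widehat T_\delta$ and
\[
T^-_\delta=T_1+\frac{4\ln(1/\widetilde\delta)}{\Delta+4\lambda}\quad\text{if }L=2,\qquad
T^-_\delta=\frac{T_1}{\delta^{L-2}}+\frac{T}{\widetilde\delta^{L-2}}\Big(1-\widetilde\delta^{(L-2)(1-\alpha)}\Big)\quad\text{if }L>2.
\]
These are the two times in the sparsity theorem of \citet[Section 4]{kh}. Theorem~\ref{thm:sparse} is therefore their result, with $2\alpha$ in place of $\alpha$ in the last bound. Its proof, in Appendix~\ref{app:ff}, uses their idea that the weights in $Z$ form a \emph{zero-preserving subset}: if they start at zero, they stay there.

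\section{Conclusion and Future Directions}\label{sec:conc}
We proved the escape theorem by following trajectories as functions of their height above the origin. The second-order KKT condition then becomes a contraction inequality for the direction. The expansion of the flow, which drives the length of the earlier proof, appears only in the scalar integral for the time.

The argument relies on $\Delta>0$. When a continuous symmetry produces a manifold of KKT points, contraction can hold only across that manifold, and it would be useful to adapt the proof to this case. Networks with ReLU activation are also not covered, since their gradients may jump arbitrarily close to $\w_*$.

\appendix
\bigskip\noindent\textbf{Organization of the Appendix:} Appendix~\ref{app:key} records a standard estimate for differential equations. Appendices~\ref{app:main} and~\ref{app:ff} contain the proofs deferred from Sections~\ref{sec:main} and~\ref{sec:ff}.

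\section{Auxiliary Lemma}\label{app:key}
\begin{lemma}\label{lem:gronwall}
Let $F:\R^k\to\R^k$ be locally Lipschitz, and let $\z$ solve $\dot\z=F(\z)$ on a compact interval $I\ni0$. Let $U$ be the set of points at distance at most one from $\z(I)$. There is a $C_0$ such that the following holds for all small $\xi>0$. If $\widetilde F$ is locally Lipschitz, $\|\widetilde F-F\|\leq\xi$ on $U$, and $\|\widetilde\z(0)-\z(0)\|\leq\xi$, then the solution of $\dot{\widetilde\z}=\widetilde F(\widetilde\z)$ exists on $I$ and satisfies $\|\widetilde\z-\z\|\leq C_0\xi$ there.
\end{lemma}
\begin{proof}
Let $M$ be a Lipschitz constant of $F$ on $U$. As long as $\|\widetilde\z-\z\|\leq1$, we have $\|\dot{\widetilde\z}-\dot\z\|\leq\xi+M\|\widetilde\z-\z\|$. Gr\"onwall's inequality then gives $\|\widetilde\z(t)-\z(t)\|\leq\xi(1+|t|)e^{M|t|}$. For small $\xi$ this is less than one on $I$, so the solution and the bound extend to all of $I$.
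\end{proof}

\section{Proofs Omitted from Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We begin with $r=0$. By \eqref{eq:kkt}, $h(0,\w_*)=1/\lambda$ and $V(0,\w_*)=\mathbf 0$, and $V(0,\cdot)$ is $C^1$ near $\w_*$. For a unit vector $\bb\perp\w_*$ we have $\bb^\top\nabla\cN(\w_*)=0$, so the Jacobian of $V(0,\cdot)$ satisfies
\[
\bb^\top\partial_\uu V(0,\w_*)\,\bb=\frac{\bb^\top\nabla^2\cN(\w_*)\bb}{\lambda}-1\leq-\frac\Delta\lambda.
\]
Fix $\nu'\in(\nu,\Delta/\lambda)$. By continuity, we can choose $\gamma$ so that $\w_*^\top\nabla\cN(\uu)\geq\lambda/2$ and $\bb^\top\partial_\uu V(0,\uu)\bb\leq-\nu'$ for all $\uu\in\cB$ and all such $\bb$. The set $\cB$ is convex, and differences of its points are orthogonal to $\w_*$. Integrating along segments gives \eqref{eq:mono} for $r=0$, with $\nu'$ in place of $\nu$.

We next pass to small $r>0$. For a function on a bounded set, let $\|\cdot\|_\Lip$ be the sum of its supremum norm and its Lipschitz constant. This norm is submultiplicative. We have
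\[
G(r,\uu)-G(0,\uu)=-\cJ(\X;\uu)^\top\big[\ell'(r^L\cH(\X;\uu),\y)-\ell'(\mathbf 0,\y)\big],
\]
and $\ell'$ is $K$-Lipschitz. Hence, on any fixed bounded set,
\begin{equation}\label{eq:G}
\|G(r,\cdot)-G(0,\cdot)\|_\Lip\leq Kr^L\,\|\cJ(\X;\cdot)\|_\Lip\,\|\cH(\X;\cdot)\|_\Lip=O(r^L).
\end{equation}
Now work on $\cB$. For small $r$ we get $\w_*^\top G(r,\cdot)\geq\lambda/4$, and so $\|h(r,\cdot)\|_\Lip=O(1)$. Therefore both
\begin{align*}
h(r,\cdot)-h(0,\cdot)&=h(r,\cdot)\,h(0,\cdot)\,\w_*^\top\big(G(0,\cdot)-G(r,\cdot)\big),\\
V(r,\cdot)-V(0,\cdot)&=h(r,\cdot)\big(G(r,\cdot)-G(0,\cdot)\big)+\big(h(r,\cdot)-h(0,\cdot)\big)G(0,\cdot)
\end{align*}
are $O(r^L)$ in the norm $\|\cdot\|_\Lip$. Choose $C$ so that, for small $r$, the sum of these two norms is at most $Cr^L$ and $\|h(r,\cdot)\|_\Lip\leq C$. This gives \eqref{eq:pert}. Taking $R$ so small that also $CR^L<\min(\nu'-\nu,\nu\gamma)$, we obtain \eqref{eq:mono} for all $r\in[0,R]$.

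If $\uu\in\cB$ and $\|\uu-\w_*\|=\gamma$, then \eqref{eq:mono}, \eqref{eq:pert} and $V(0,\w_*)=\mathbf 0$ give
\[
(\uu-\w_*)^\top V(r,\uu)\leq-\nu\gamma^2+\gamma CR^L<0.
\]
So a solution of \eqref{eq:chart} with $\uu(s)\in\cB$ cannot leave $\cB$, and it extends to $r=R$. For two such solutions, \eqref{eq:mono} shows that $r^{2\nu}\|\uu(r)-\widetilde\uu(r)\|^2$ is non-increasing, which gives \eqref{eq:contract}. For the NCF flow the same argument uses only $V(0,\cdot)$ and $h(0,\cdot)$, so it applies at all heights.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
\emph{The NCF flow.} Since $\w_0\in\cS(\w_*)$, the trajectory $\bphi(\cdot,\w_0)$ meets $s\cB$ for some $s>0$. By Lemma~\ref{lem:contract}, it continues as $\bphi(\theta(r),\w_0)=r\vv(r)$ for all $r\geq s$, where $\vv(r)\in\cB$ and the time $\theta(r)\geq0$ is strictly increasing. The ray through $\w_*$ is also an NCF trajectory, so \eqref{eq:contract} gives $\vv(r)=\w_*+O(r^{-\nu})$. Hence, by \eqref{eq:tau} and \eqref{eq:pert},
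\[
(\theta+\tau)'(r)=r^{1-L}\big(h(0,\vv(r))-h(0,\w_*)\big)=O(r^{1-L-\nu}).
\]
This is integrable at infinity, so $\theta(r)+\tau(r)=\theta_\infty+O(r^{2-L-\nu})$ for some $\theta_\infty\in\R$.

Define $c>0$ by $\tau(c)=\theta_\infty$. This is possible for $L=2$ because $\tau$ maps onto $\R$. For $L>2$, $\tau$ maps onto $(0,\infty)$ and $\theta_\infty=\lim_{r\to\infty}\theta(r)>0$. If $\w_0=\w_*$, we take $s=1$; then $\theta(r)=\tau(1)-\tau(r)$ and $c=1$.

The rescaled functions $\vv_\delta(r)\coloneqq\vv(r/\delta)$ and $\theta_\delta(r)\coloneqq\delta^{2-L}\theta(r/\delta)$ again solve the NCF version of \eqref{eq:chart}. By \eqref{eq:tau}, for $r\geq s\delta$,
\begin{equation}\label{eq:ncf}
\vv_\delta(r)=\w_*+O(\delta^\nu r^{-\nu}),\qquad \theta_\delta(r)=\tau(c\delta)-\tau(r)+O(\delta^\nu r^{2-L-\nu}).
\end{equation}

\emph{Entry.} We claim that, for some $A\geq\max(s,1)$ and all small $\delta$, the trajectory $\bpsi(\cdot,\delta\w_0)$ meets $A\delta\cB$ with direction and time
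\begin{equation}\label{eq:entry}
\uu_\delta(A\delta)=\vv_\delta(A\delta)+O(\delta^L),\qquad t_\delta(A\delta)=\theta_\delta(A\delta)+O(\delta^2).
\end{equation}
If $\w_0=\w_*$, this holds at time zero with $A=1$ and no error. Otherwise, fix $A>\max(s,1)$ with $\|\vv(A)-\w_*\|<\gamma$. The function $\z_\delta(t)\coloneqq\delta^{-1}\bpsi(\delta^{2-L}t,\delta\w_0)$ solves $\dot\z=G(\delta,\z)$ with $\z(0)=\w_0$. By \eqref{eq:G} and Lemma~\ref{lem:gronwall},
\[
\z_\delta(t)=\bphi(t,\w_0)+O(\delta^L)\quad\text{for all }t\in[0,\theta(2A)].
\]
The height of $\bphi(t,\w_0)$ crosses $A$ with positive speed at the interior time $\theta(A)$. By the intermediate value theorem, $\z_\delta$ has height $A$ at some time $\theta(A)+O(\delta^L)$. Its direction at that time is $\vv(A)+O(\delta^L)$, which lies in $\cB$ for small $\delta$. Undoing the rescaling gives \eqref{eq:entry}.

\emph{Comparison.} By Lemma~\ref{lem:contract}, $\uu_\delta$ and $t_\delta$ extend to $[A\delta,R]$. Let $\e=\uu_\delta-\vv_\delta$. By \eqref{eq:mono} and \eqref{eq:pert},
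\[
r\,\e^\top\frac{d\e}{dr}=\e^\top\big(V(r,\uu_\delta)-V(r,\vv_\delta)\big)+\e^\top\big(V(r,\vv_\delta)-V(0,\vv_\delta)\big)\leq Cr^L\|\e\|.
\]
Thus $d\|\e\|/dr\leq Cr^{L-1}$ wherever $\e\neq\mathbf 0$. With \eqref{eq:entry} and $\delta\leq r$, this gives $\uu_\delta(r)-\vv_\delta(r)=O(r^L)$. Using \eqref{eq:pert} once more,
\[
(t_\delta-\theta_\delta)'(r)=r^{1-L}\big(h(r,\uu_\delta)-h(0,\vv_\delta)\big)=O(r),
\]
and so $t_\delta(r)-\theta_\delta(r)=O(r^2)$ by \eqref{eq:entry}. Adding these two estimates to \eqref{eq:ncf} proves \eqref{eq:time} and \eqref{eq:dir}.
\end{proof}

\section{Proof Omitted from Section~\ref{sec:ff}}\label{app:ff}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The constant $c$ constructed above does not depend on $\nu$. Take $\nu=\Delta/(2\lambda)$, so that $\alpha=\nu/(L+\nu)$, and let $\rho=(2c\delta)^\alpha$. For small $\delta$, the interval $[\rho/2,2\rho]$ lies in $[A\delta,R]$, and on it the errors in \eqref{eq:time} and \eqref{eq:dir} are $O(\rho^2)$ and $O(\rho^L)$.

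Once $2\rho\leq1$, both $\tau(\rho/2)-\tau(\rho)$ and $\tau(\rho)-\tau(2\rho)$ are at least $(\ln2)/\lambda$. Hence $t_\delta(\rho/2)<T^-_\delta<t_\delta(2\rho)$ for small $\delta$, and so
\[
\bpsi(T^-_\delta,\delta\w_0)=r\big(\w_*+O(\rho^L)\big)\quad\text{for some }r\in[\rho/2,2\rho].
\]
Since $(\w_*)_Z=\mathbf 0$, the first two bounds follow.

For the last bound, note that $\sigma$ is $C^1$ and $\sigma(0)=0$. The chain rule then gives two facts about any hidden neuron. If its incoming weights vanish, so does the gradient of $\cH$ in its outgoing weights. If its outgoing weights vanish, so does the gradient of $\cH$ in its incoming weights.

Because $\w_*=\nabla\cN(\w_*)/\lambda$, the incoming weights of a neuron therefore vanish at $\w_*$ exactly when its outgoing weights do. Thus $Z$ consists of all the incoming and outgoing weights of some set of neurons. By the same two facts, $\w_Z=\mathbf 0$ implies $(\nabla\cL(\w))_Z=\mathbf 0$. By uniqueness of solutions, the subspace $\{\w:\w_Z=\mathbf 0\}$ is invariant under gradient flow. It contains every $\delta\w_*$, and hence every $\p(t)$. The bound now follows from \eqref{eq:main} with $\beta=2\alpha$.
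\end{proof}

\end{document}
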